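\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{Differentially Private Selection using Smooth Weights:\\ Tracing Is the Only Obstacle to Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Differential privacy constrains a mechanism on every dataset, including those that almost never occur, and {\it smooth sensitivity} was introduced to avoid paying for them. This study determines how many records such datasets can cost. We construct a selection mechanism that smooths the selection probabilities themselves. It accepts an arbitrary non-private rule, is private on all datasets, and reproduces the output of the rule on a random cohort, up to the probability that an attacker traces a member of that cohort. Two consequences hold for every statistical task and every family of distributions. First, the fingerprinting method is complete: either a task is $(\epsilon,\delta)$-privately solvable with $O(n\log(1/\delta)/\epsilon)$ records, or a single fingerprinting code traces every accurate algorithm that uses $n$ records. Second, for constant $\epsilon$ and $\delta=n^{-c}$ with constant $c\ge2$, resisting membership inference on random data and satisfying worst-case differential privacy have the same sample complexity up to a constant factor. We show that these overheads cannot be improved in general. For selection from a list of candidates, the mechanism has a purely private, polynomial-time version that needs no sensitivity bound.
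\end{abstract}

\section{Introduction}

The concern for privacy in genomic studies arose largely from {\it tracing}: an attacker who holds a person's genome can tell from published results that the person took part \cite{homer}. Differential privacy \cite{dmns} prevents tracing, but it appears to demand much more, because it must also hold on datasets that no real population would produce.

Yamamoto and Shibuya \cite{ys} addressed this gap for private selection by replacing {\it global sensitivity} with {\it smooth sensitivity} \cite{nrs}. Their privacy bound grows linearly with the number of candidates, and they left open both a general error analysis and a general way to compute the noise scale. Behind these issues lies a basic question. If an analysis exposes nobody on the data that actually occur, how many more records are needed to make it differentially private? Equivalently, can a task be hard for differential privacy when no tracing attack on it exists?

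This study answers the question for all tasks, with no assumption on the distribution of a record. The contributions are as follows:
\begin{enumerate}
\item We give a mechanism that privatizes any selection rule. Its error at each dataset is bounded by the success probability of the best tracing attack at that dataset (Theorem 2). For a list of $m$ candidates, it has a purely private polynomial-time version that calls the rule $\tilde O(m/\epsilon)$ times (Theorem 3).

\item As the main result, we prove a converse to the fingerprinting method \cite{buv}. Every lower bound on private sample complexity, however it was proved, is witnessed by a fingerprinting code, up to a factor $O(\log(1/\delta)/\epsilon)$ (Theorem 4). The code uses only i.i.d.\ records from the distributions of the task.

\item We convert any rule that resists membership inference on average into a differentially private one with linear overhead (Theorem 5). In particular, $\delta$ can be reduced from a small multiple of $1/n$ to any value with $O(n\log(1/\delta)/\epsilon)$ records. The general reduction in \cite{stable} is quadratic in $n$.

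\item We prove matching lower bounds on the overhead, and show that the attacker's side information cannot be dropped (Section V).
\end{enumerate}

\section{Related Work}

This section describes the closest results and the ideas that we borrow.

\subsection{Selection beyond Global Sensitivity}

Selection with data-dependent sensitivity is studied in \cite{ys,farias,chaves}. These methods need bounds on the local sensitivity throughout a neighborhood of the input. Sample-and-aggregate \cite{nrs} and its refinements \cite{lrss,ss} accept black-box functions, but are accurate when the values on subsets of the data are concentrated. We allow an arbitrary output distribution.

Several of our ingredients are known. Exponential discounting comes from \cite{nrs}. The least value of a monotone query after $r$ deletions, and its linear programming relaxation, are used by Chen and Zhou \cite{cz} and Fang, Dong, and Yi \cite{fdy}. Steinke and Steinke \cite{ss} apply such deletions to overlapping subsets. We apply deletions to each output probability, and observe that the total probability lost is exactly the value of a tracing game.

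\subsection{Fingerprinting Codes}

Fingerprinting codes are due to Boneh and Shaw \cite{bs}. Bun, Ullman, and Vadhan \cite{buv} showed that they imply privacy lower bounds, and attacks have since been built for particular tasks, including means \cite{dssuv}, interior points \cite{bnsv}, and top-$k$ selection \cite{su}. Other lower bounds rest on packing \cite{ht} or Ramsey theory \cite{almm}. To our knowledge, it was not known that a code of nearly the same size always exists. Drawing the sample from a known pool, as we do, also underlies conditional mutual information \cite{sz}.

\subsection{Average-Case Privacy}

Random differential privacy \cite{hrw,ra} protects only typical datasets. Bun et al.\ \cite{stable} related privacy, replicability, and perfect generalization for all statistical tasks, with a near-quadratic loss. Blanc, Pires, and Pitassi \cite{bpp} showed that privacy notions obeying certain axioms agree with differential privacy up to polynomial factors.

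Ghazi et al.\ \cite{ghazi} privatize, at an additive cost, a rule whose output is indistinguishable across {\it all} ways of deleting $r=\Theta(\log(1/\delta)/\epsilon)$ records. They verify this condition by a union bound over $n^{\Theta(r)}$ events. Our hypothesis concerns {\it one random} replacement, and may fail with probability a small multiple of $1/n$.

\section{Preliminaries}

We fix the notation and recall the known direction, from privacy to the failure of tracing.

\subsection{Differential Privacy and Statistical Tasks}

Records belong to a finite set $D$, and candidates to a finite set $\R$. We write $d(x,y)$ for the Hamming distance, $\TV$ for the total variation distance, and $[N]=\{1,\dots,N\}$.

\begin{definition}
$($Differential Privacy \cite{dmns,dkmmn}$)$\\
A mechanism $M$ is $(\epsilon,\delta)$-differentially private if
\[
\Pr[M(x)\in E]\le e^\epsilon\Pr[M(y)\in E]+\delta
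\]
for every event $E$ whenever $d(x,y)=1$. If $\delta=0$, it is $\epsilon$-differentially private.
\end{definition}

A {\it rule} is any randomized map $M:D^n\to\R$, and $M(a|y)$ is its probability of returning $a$ on input $y$. We always shuffle the input, so rules are symmetric. Shuffling preserves privacy and does not change $M(P^n)$, the output distribution on $n$ independent records from $P$.

\begin{definition}
$($Statistical Task \cite{stable}$)$\\
A task consists of a family $\mathcal P$ of distributions on $D$ and a set $\R_P\subseteq\R$ of correct answers for each $P\in\mathcal P$. The error of a rule is $\err(M,P)=\Pr_{Y\sim P^n}[M(Y)\notin\R_P]$.
\end{definition}

The family $\mathcal P$ is arbitrary. Our sample bounds for $\delta>0$ do not depend on $|D|$ or $|\R|$, so they also cover estimation, testing, and learning at any finite precision.

\subsection{Tracing}

Let $x\in D^N$ be a {\it pool} of $N>n$ records, such as a biobank. A {\it cohort} $C$ is a uniformly random $n$-subset of $[N]$, and the rule releases $A=M(x_C)$. Let $Q_x$ be the distribution of $A$. Averaging $Q_x$ over $x\sim P^N$ gives $M(P^n)$.

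\begin{definition}
$($Traceability$)$\\
An $r$-tracer $T$ maps $(x,A)$ to a set of at most $r$ suspects in $[N]$. It hits if some suspect belongs to $C$, and misses otherwise. We set
\[
\tr_r(M,x)=\max_T\Pr[T(x,A)\cap C\ne\emptyset]
\]
and $\tr_r(M,P^N)=\E_{x\sim P^N}\tr_r(M,x)$.
\end{definition}

A randomized tracer is a mixture of deterministic ones and cannot do better.

\begin{definition}
$($Fingerprinting Code for a Task$)$\\
An $(n,N)$-code is a distribution over pairs $(P,T)$, where $P\in\mathcal P$ and $T$ is a $1$-tracer. Against a rule $M$, we draw $(P,T)$, a pool $x\sim P^N$, and a cohort $C$, and run $T$ on $(x,M(x_C))$.
\end{definition}

In the terms of \cite{bs}, the records are codewords, the cohort is a coalition, and correctness plays the role of the marking assumption. The code is fixed before the rule is chosen.

\begin{definition}
$($Membership Privacy$)$\\
Let $Y\sim P^n$, and obtain $Y'$ by replacing $Y_1$ with a fresh record from $P$. A rule $M$ is $(\epsilon_0,\delta_0)$-membership private at $P$ if every test $\psi:D^n\times\R\to[0,1]$ satisfies
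\[
\E\,\psi(Y,M(Y))\le e^{\epsilon_0}\,\E\,\psi(Y,M(Y'))+\delta_0 .
\]
\end{definition}

The two expectations are the true and false positive rates of a membership test that knows $P$, the target, and the other records. Differential privacy implies this condition at every $P$. The condition itself says almost nothing about datasets that are rare under $P$. The next lemma is the standard fingerprinting argument \cite{buv}.

\begin{lemma}
If $M$ is $(\epsilon_0,\delta_0)$-membership private at $P$, then
\[
\tr_1(M,P^N)\le \frac{e^{\epsilon_0}n}{N-n}+n\delta_0 .
\]
\end{lemma}

\begin{proof}
Let $I$ be a uniformly random member of $C$. A $1$-tracer hits with probability $n\Pr[I\in T(x,A)]$. Let $A'$ be the output after $x_I$ is replaced by a fresh record in the input of $M$. Conditioning on $C$, $I$, and the records outside $C$, Definition 5 gives
\[
\Pr[I\in T(x,A)]\le e^{\epsilon_0}\Pr[I\in T(x,A')]+\delta_0 .
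\]
Given $x$, $C\setminus\{I\}$, and $A'$, the index $I$ is uniform on $N-n+1$ values. Hence the last probability is at most $1/(N-n)$.
\end{proof}

\section{Theoretical Contributions}

We first develop a general smoothing step and build the selection mechanism on it. We then give an efficient implementation, prove the completeness of fingerprinting codes, and sharpen the analysis for membership private rules. Throughout this section, $0<\epsilon\le1$ and $0<\delta\le1/2$.

\subsection{Smooth Weights}

\begin{definition}
$($Profile$)$\\
A profile is a sequence of nonnegative functions $q_0,q_1,\dots$ of a dataset and a candidate such that $\sum_a q_0(x,a)=1$ and
\begin{equation}
q_{r+1}(x,a)\le q_r(y,a)\quad\text{whenever } d(x,y)\le1. \label{prof}
\end{equation}
\end{definition}

Taking $y=x$ shows that $q_r$ is nonincreasing in $r$. For $0<\beta\le1/2$ and an integer $h\ge1$, the {\it smooth weight} of a profile is $w=\min\{w_1,w_2\}$, where
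\begin{align*}
w_1(x,a)&=\min_{0\le r\le h}e^{\beta r}q_r(x,a),\\
w_2(x,a)&=\max_{0\le r\le 2h}e^{\beta(r-3h/2)}q_r(x,a).
\end{align*}
The term $w_1$ equals $q_0$ when the profile decays slowly, but it can fail to be smooth when its minimum is at $r=h$. In that case $w_2$ makes the weight negligible.

\begin{theorem}
$($Properties of the smooth weight$)$\\
For every $x$ and $a$,
\begin{equation}
\min_{0\le r\le2h}e^{\beta r/4}q_r(x,a)\le w(x,a)\le q_0(x,a). \label{acc}
\end{equation}
If $d(x,y)=1$, then $w(x,a)\le e^\beta w(y,a)$ or
\begin{equation}
w(x,a)\le2e^{-\beta h/2}\max\{q_0(x,a),q_0(y,a)\}. \label{small}
\end{equation}
\end{theorem}

\begin{proof}
We omit $a$. The term $r=0$ gives $w_1\le q_0$. Every term of $w_1$ is at least the left side of (\ref{acc}), and so is the term $r=2h$ of $w_2$. This proves (\ref{acc}).

Applying (\ref{prof}) to the terms of $w_2(x)$ with $r\ge1$ gives
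\[
w_2(x)\le\max\{e^\beta w_2(y),\ e^{-3\beta h/2}q_0(x)\}.
\]
If the second entry is the larger, (\ref{small}) holds. We may thus assume $w_2(x)\le e^\beta w_2(y)$.

(I) Suppose the minimum in $w_1(y)$ is attained at some $r<h$. Then
\[
w_1(x)\le e^{\beta(r+1)}q_{r+1}(x)\le e^\beta w_1(y),
\]
and so $w(x)\le e^\beta w(y)$.

(II) Otherwise, $q_h(y)\le e^{-\beta h}q_0(y)$. The terms of $w_2(y)$ with $r\le h$ are at most $e^{-\beta h/2}q_0(y)$. Those with $r>h$ are at most $e^{\beta h/2}q_h(y)\le e^{-\beta h/2}q_0(y)$. Since $w(x)\le e^\beta w_2(y)$ and $e^\beta\le2$, (\ref{small}) holds.
\end{proof}

The exceptional bound (\ref{small}) is proportional to $q_0$. Its sum over all candidates is therefore small, however many there are.

\subsection{Differentially Private Selection from an Arbitrary Rule}

For a rule $M$ and a pool $x$, define the {\it tracing profile}
\[
q_r(x,a)=\min_{S\subseteq[N],\,|S|\le r}\Pr[A=a,\ C\cap S=\emptyset].
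\]

\begin{lemma}
This is a profile with $q_0(x,\cdot)=Q_x$, and
\begin{equation}
\sum_{a\in\R}q_r(x,a)=1-\tr_r(M,x). \label{dual}
\end{equation}
\end{lemma}

\begin{proof}
Let $x$ and $y$ agree outside position $i$, and let $S$ attain $q_r(y,a)$. A cohort that avoids $S\cup\{i\}$ also avoids $S$, and has the same records in $x$ and $y$. This gives (\ref{prof}). A tracer chooses its suspects separately for each output $a$, so the left side of (\ref{dual}) is the least possible probability of a miss.
\end{proof}

\begin{definition}
$($The Smooth Weight Selection$)$\\
Given a profile, set $\beta=\epsilon/2$. The mechanism $M_{SW}$ has two versions.

{\it Approximate version:} Set $h=\lceil\frac8\epsilon\ln\frac4\delta\rceil$. Give each $a\in\R$ the weight $w(x,a)$, and give a failure symbol $\bot$ the weight $\delta$.

{\it Pure version:} Set $h=\lceil\frac8\epsilon\ln\frac{4|\R|}\delta\rceil$. Give each $a\in\R$ the weight $\max\{w(x,a),\delta/|\R|\}$.

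In both versions, sample an output in proportion to its weight. We write $H=2h$.
\end{definition}

In the pure version, $\delta$ affects only accuracy. The symbol $\bot$ always counts as a wrong answer.

\begin{theorem}
$($Privacy and accuracy at every dataset$)$\\
For every profile, the approximate version is $(\epsilon,\delta)$-differentially private and the pure version is $\epsilon$-differentially private. Both satisfy
\begin{equation}
\TV(M_{SW}(x),q_0(x,\cdot))\le\delta+1-\sum_a w(x,a). \label{tv}
\end{equation}
In particular, for the tracing profile of any rule $M$,
\[
\TV(M_{SW}(x),Q_x)\le\delta+\tr_H(M,x).
\]
\end{theorem}

\begin{proof}
Let $d(x,y)=1$. Let $W_x(E)$ be the total weight of an event $E$, and $Z_x$ the total weight of all outputs.

In the approximate version, $e^{-\beta h/2}\le\delta^2/16$. Summing the bounds of Theorem 1 over $E$ gives
\[
W_x(E)\le e^\beta W_y(E)+\delta^2/4 .
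\]
The same holds with $x$ and $y$ exchanged. As $Z_x\ge\delta$, we get $Z_y\le(e^\beta+\delta/4)Z_x$. Therefore
\begin{align*}
\frac{W_x(E)}{Z_x}&\le e^\beta\Bigl(e^\beta+\frac\delta4\Bigr)\frac{W_y(E)}{Z_y}+\frac\delta4\\
&\le e^\epsilon\frac{W_y(E)}{Z_y}+\delta .
\end{align*}

In the pure version, the right side of (\ref{small}) is at most $\delta/|\R|$. Every weight, and hence the total weight, changes by a factor of at most $e^\beta$. Each output probability thus changes by a factor of at most $e^\epsilon$.

In both versions $Z_x\le1+\delta$. Both $M_{SW}(x)$ and $q_0(x,\cdot)$ therefore give $a$ probability at least $w(x,a)/(1+\delta)$, which proves (\ref{tv}). The last claim follows from (\ref{dual}), since $w\ge q_H$ by (\ref{acc}).
\end{proof}

\subsection{Efficient Computation}

The tracing profile involves all cohorts and all sets of suspects. Sampled cohorts and fractional suspects suffice.

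\begin{theorem}
$($Polynomial-time implementation$)$\\
Let $\alpha\in(0,1)$ and $J=\lceil H|\R|\ln N/\alpha^2\rceil$. For either version, there is a mechanism with the same privacy guarantee that calls $M$ only $J$ times and solves at most $H|\R|$ linear programs with $O(N+J)$ variables and constraints. For every $x$, its output distribution is within
\[
\delta+2\,\tr_H(M,x)+2\alpha
\]
of $Q_x$ in total variation.
\end{theorem}

\begin{proof}
Independently of the data, draw cohorts $C_1,\dots,C_J$ and random seeds for $J$ calls of $M$. Let $a_j=M(x_{C_j})$. For $z\in\mathbb R_{\ge0}^N$, write $z(C)=\sum_{i\in C}z_i$, and define
\[
\hat q_r(x,a)=\min_{z([N])\le r}\ \frac1J\sum_{j:\,a_j=a}\max\{0,1-z(C_j)\}.
\]
This is a linear program of the stated size. Changing record $i$ affects only the cohorts containing $i$, and adding $1$ to $z_i$ removes their terms. Thus $\hat q$ is a profile for every choice of cohorts and seeds. We run $M_{SW}$ on it, and privacy follows from Theorem 2.

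Fix $a$ and an optimal $z$ for $r=H$. We may take $z([N])=H$. Draw $H$ suspects independently with probabilities $z_i/H$. They meet $C_j$ with probability at least
\[
1-e^{-z(C_j)}\ge\tfrac12\min\{1,z(C_j)\}.
\]
Hence $1-\sum_a\hat q_H(x,a)$ is at most twice the largest fraction of the $J$ trials on which one $H$-tracer hits. For fixed $x$, it suffices to consider $N^{H|\R|}$ tracers. By Hoeffding's lemma and the maximal inequality for sub-Gaussian variables, this fraction has expectation at most
\[
\tr_H(M,x)+\sqrt{H|\R|\ln N/(2J)}\le\tr_H(M,x)+\alpha .
\]
Since $\E\,\hat q_0(x,\cdot)=Q_x$, the claim follows from (\ref{tv}) and the convexity of $\TV$.
\end{proof}

\subsection{Completeness of Fingerprinting Codes}

Theorem 2 allows the attacker $H$ suspects. Enlarging the pool reduces this to one.

\begin{lemma}
If $\eta\in(0,1)$ and $N'\ge NH/\eta$, then
\[
\tr_H(M,P^{N'})\le\tr_1(M,P^N)+\eta .
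\]
\end{lemma}

\begin{proof}
Let $T'$ be an optimal $H$-tracer for pools of size $N'$. Given $x\in D^N$ and $A$, choose a uniformly random injection $\phi:[N]\to[N']$. Form $x'$ by placing $x_i$ at position $\phi(i)$ and filling the other positions with fresh records from $P$. Accuse any $i$ with $\phi(i)\in T'(x',A)$, if there is one.

The triple $(x',\phi(C),A)$ is distributed as in the game with $N'$ records. Given this triple, $\phi([N]\setminus C)$ is a uniformly random $(N-n)$-subset of the complement of $\phi(C)$. It meets $T'(x',A)$ with probability at most $H(N-n)/(N'-n)\le\eta$. If it does not, and $T'$ hits, then our suspect belongs to $C$.
\end{proof}

\begin{theorem}
$($Every task is either private or traceable$)$\\
Fix a task, integers $n<N$, and $\gamma,\eta\in(0,1)$ with $\delta\le\gamma\eta$. At least one of the following holds.

{\rm (a)} Some $(\epsilon,\delta)$-differentially private mechanism has error at most $\gamma+\eta$ at every $P\in\mathcal P$, using
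\[
\lceil\eta^{-3}\rceil\cdot\lceil NH/\eta\rceil=O\Bigl(\frac{N\log(1/\delta)}{\eta^4\epsilon}\Bigr)
\]
records.

{\rm (b)} There is an $(n,N)$-code such that, for every rule on $n$ records,
\[
\Pr[\text{the tracer misses}]\le2\eta+\frac{\Pr[\text{the answer is wrong}]}{\gamma}.
\]
\end{theorem}

\begin{proof}
(I) Suppose that some rule $M$ satisfies
\begin{equation}
1-\tr_1(M,P^N)\ge2\eta+\err(M,P)/\gamma \label{esc}
\end{equation}
for all $P\in\mathcal P$. Split the dataset into $k=\lceil\eta^{-3}\rceil$ pools of size $N'=\lceil NH/\eta\rceil$. The average $\bar q$ of their tracing profiles is a profile. Run the approximate version of $M_{SW}$ on $\bar q$. It is private by Theorem 2.

Fix $P$, draw the dataset $x$ from it, and put
\[
F=\sum_{a\notin\R_P}\bar q_0(x,a),\qquad U=\sum_a\bar q_H(x,a).
\]
Then $\E F=\err(M,P)$. By (\ref{dual}), Lemma 3, and (\ref{esc}), the mean $u=\E U$ satisfies
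\[
u\ge\eta+\err(M,P)/\gamma .
\]
Since $U$ is an average of $k$ i.i.d.\ variables in $[0,1]$, its variance is at most $u/k$.

Let $f$ be the probability of a wrong answer given $x$. By (\ref{acc}), wrong answers have weight at most $\delta+F$, and the total weight is at least $U$. Thus $fU\le\delta+F$. As $f\le1$, this gives $fu\le\delta+F+|u-U|$. Therefore
\[
\E f\le\frac{\delta+\err(M,P)}{u}+\frac1{\sqrt{ku}}\le\gamma+\eta ,
\]
and (a) holds.

(II) Otherwise, for every rule $M$ there is a pair $(P,T)$ with
\[
G_{P,T}(M):=\Pr[T\text{ misses}]-\err(M,P)/\gamma<2\eta .
\]
The rules form a compact polytope, and each $G_{P,T}$ is affine on it. The open sets $\{G_{P,T}<2\eta\}$ cover the polytope, so finitely many of them do. By von Neumann's minimax theorem, some distribution on these finitely many pairs has $\E\,G_{P,T}(M)\le2\eta$ for every $M$. This is (b).
\end{proof}

Conversely, if (b) holds, Lemma 1 shows that every $(1,\delta_0)$-differentially private rule on $n$ records has error at least
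\[
\gamma\Bigl(1-2\eta-\frac{en}{N-n}-n\delta_0\Bigr)
\]
at some $P$. For $\eta\le1/2$, $N=\lceil n/\eta\rceil$, and $\delta_0\le\eta/n$, this is $\gamma-O(\eta)$. For constant $\epsilon$, the largest traceable cohort thus determines the private sample complexity up to a factor $O_\eta(\log(1/\delta))$ and an $O(\eta)$ change in the error. Lower bounds proved by other means, such as that of \cite{almm} for learning thresholds, automatically yield fingerprinting codes.

\subsection{From Membership Privacy to Differential Privacy}

For membership private rules, the logarithmic factor can be removed. When $N=O(n)$, a list of $H$ suspects usually hits by chance, so the bound $w\ge q_H$ is of no use. We instead show that the profile decays slowly, and use the full strength of (\ref{acc}).

Write $C-i+v$ for the cohort $C$ with $i$ replaced by $v$. Given $L>0$, call $(x,C,a)$ {\it replaceable} if, for all $i\in C$ and all $S\subseteq[N]$ with $|S|\le H$,
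\begin{equation}
\sum_{v\notin C\cup S}M(a|x_{C-i+v})\ge L\cdot M(a|x_C). \label{rep}
\end{equation}
Let $b(x,a)$ be the probability, given $x$, that $A=a$ and $(x,C,a)$ is not replaceable.

\begin{lemma}
For $0\le r\le H$, the tracing profile satisfies
\[
q_r(x,a)\ge e^{-nr/L}q_0(x,a)-b(x,a).
\]
\end{lemma}

\begin{proof}
Fix $S$ with $|S|\le r$, and let $p_j=\Pr[A=a,\ |C\cap S|=j]$. Let $b_j$ be the part of $p_j$ from cohorts that are not replaceable.

For $j\ge1$, sum (\ref{rep}) over the replaceable $C$ with $|C\cap S|=j$ and over $i\in C\cap S$. Each cohort $C'=C-i+v$ on the left has $|C'\cap S|=j-1$. It arises at most $nr$ times, because $v\in C'$ and $i\in S$ determine $C$. Hence $jL(p_j-b_j)\le nr\,p_{j-1}$. With $\nu=nr/L$, this reads
\[
p_j\le b_j+\frac\nu j\,p_{j-1}.
\]
Put $c_0=p_0$ and $c_l=b_l$ for $l\ge1$. By induction,
\[
p_j\le\sum_{l=0}^jc_l\,\nu^{j-l}\frac{l!}{j!}\le\sum_{l=0}^jc_l\frac{\nu^{j-l}}{(j-l)!}.
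\]
Summing over $j$ gives $q_0(x,a)\le e^\nu(p_0+b(x,a))$. It remains to minimize $p_0$ over $S$.
\end{proof}

\begin{theorem}
$($Average-case privacy gives worst-case privacy$)$\\
Let $\epsilon_0\ge0$, $0\le n\delta_0<1$, and
\begin{equation}
N-n\ge128\,e^{\epsilon_0}\Bigl(\frac n\epsilon+H+\frac{nH}{\ln(1/(n\delta_0))}\Bigr), \label{size}
\end{equation}
where the last term is $0$ if $\delta_0=0$. Run either version of $M_{SW}$ on the tracing profile of a rule $M$. It is private as in Theorem 2. At every $P$ at which $M$ is $(\epsilon_0,\delta_0)$-membership private,
\[
\TV\bigl(M_{SW}(P^N),M(P^n)\bigr)\le2\delta+6\sqrt{n\delta_0}.
\]
\end{theorem}

\begin{proof}
Set $\kappa=e^{\epsilon_0}$, $s=N-n$, and $L=s/(16\kappa)$. Draw $x\sim P^N$. We first show that
\begin{equation}
\E\sum_ab(x,a)\le n\bigl(6\delta_0+e^{-s/(32\kappa)}\bigr). \label{bad}
\end{equation}
Fix $C$ and $i\in C$, and let $y$ be the other $n-1$ records of the cohort. Define
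\[
\bar M(a|y)=\E_{V\sim P}M(a|V,y),\qquad \varphi(t)=\frac{M(A|t,y)}{\bar M(A|y)}.
\]
The denominator is positive almost surely. Given $(y,A)$, the record $x_i$ has density $\varphi$ with respect to $P$, and the records outside $C$ are i.i.d.\ from $P$. We exclude three events.

(I) Let $p=\Pr[\varphi(x_i)>2\kappa]$. The test that accepts when $M(a|x_i,y)>2\kappa\bar M(a|y)$ has true positive rate $p$ and false positive rate at most $p/(2\kappa)$. Definition 5 gives $p\le p/2+\delta_0$, so $p\le2\delta_0$.

(II) Let $g=\E_{V\sim P}[\varphi(V)\mathbf 1\{\varphi(V)>2\kappa\}]$. This is the probability of the event in (I) given $(y,A)$. By Markov's inequality, $\Pr[g>1/2]\le4\delta_0$.

(III) Given $(y,A)$ with $g\le1/2$, the $s$ variables $\min\{\varphi(x_v),2\kappa\}$ for $v\notin C$ are independent, lie in $[0,2\kappa]$, and have mean at least $1-g\ge1/2$. By the Chernoff bound, their sum is below $s/4$ with probability at most $e^{-s/(32\kappa)}$.

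Outside these events, every $S$ with $|S|\le H$ satisfies
\[
\sum_{v\notin C\cup S}\varphi(x_v)\ge\frac s4-2\kappa H\ge\frac s8\ge L\,\varphi(x_i),
\]
which is (\ref{rep}). A union bound over $i\in C$ proves (\ref{bad}).

Now let $\lambda=n/L=16\kappa n/s$. By (\ref{size}), $\lambda\le\epsilon/8=\beta/4$. Thus (\ref{acc}) and Lemma 4 give
\[
w(x,a)\ge\min_{r\le H}e^{\lambda r}q_r(x,a)\ge q_0(x,a)-e^{\lambda H}b(x,a).
\]
Averaging (\ref{tv}) over $x$, the distance in question is at most
\[
\delta+6n\delta_0\,e^{\lambda H}+n\,e^{\lambda H-s/(32\kappa)}.
\]
By (\ref{size}), $\lambda H\le\frac18\ln(1/(n\delta_0))$, so the second term is at most $6\sqrt{n\delta_0}$. Also, $s/(32\kappa)\ge4(n+H)$ and $\lambda\le1$, so the third term is at most $e^{-H}\le\delta$.
\end{proof}

\begin{corollary}
Let $\delta\le n^{-2}$. Suppose a rule on $n$ records has error at most $\gamma$ and is $(1,\delta)$-membership private at every $P\in\mathcal P$. Then the task has a $(1,\delta)$-differentially private solution with $O(n+\log(1/\delta))$ records and error at most $\gamma+8\sqrt{n\delta}$.
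\end{corollary}

\begin{proof}
Apply Theorem 5 with $\delta_0=\delta$, noting that $\ln(1/(n\delta))\ge\frac12\ln(1/\delta)$ and $H=O(\log(1/\delta))$.
\end{proof}

\begin{corollary}
Let $0<\alpha\le1/2$. For every $(1,\alpha^2/n)$-differentially private rule on $n$ records, there is an $(\epsilon,\delta)$-differentially private mechanism on $O(n\log(1/\delta)/\epsilon)$ records whose output distribution is within $2\delta+6\alpha$ of that of the rule, for every $P$.
\end{corollary}

\begin{proof}
Apply Theorem 5 with $n\delta_0=\alpha^2\le1/4$.
\end{proof}

We can now return to the setting of \cite{ys}. Let $u(y,a)$ be a symmetric score function and $\Delta$ a number fixed in advance. Suppose that, under $P$, replacing one record by a fresh one changes every score by at most $\Delta$, except with probability $n^{-2}$. The exponential mechanism \cite{mt} with weights $e^{u(y,a)/(2\Delta)}$ is then $(1,n^{-2})$-membership private at $P$.

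If $|\R|$ is polynomial in $n$, the pure version with $\delta=1/n$ reproduces its output distribution within $O(n^{-1/2})$ from $O(n/\epsilon)$ records. Neither global nor smooth sensitivity enters this bound. The mechanism remains $\epsilon$-differentially private even if the assumption on $\Delta$ is false.

\section{Evaluation of Optimality}

We evaluate the results against two explicit tasks.

\subsection{Number of Records}

\begin{theorem}
Let $20\le\ell\le n$ and $K\ge2$. There is a task with $K+1$ candidates and a rule on $n$ records that has error at most $e^{-\ell}$ and is $(0,e^{-\ell/2}/n)$-membership private at every $P\in\mathcal P$, such that the following holds. For $\epsilon>0$ and $\delta\ge0$, every $(\epsilon,\delta)$-differentially private mechanism with error at most $1/3$ needs
\[
N\ge\frac n{6\epsilon\ell}\ln\frac1{2(1/K+\delta/\epsilon)}
\]
records.
\end{theorem}

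\begin{proof}
Let $D=\R=\{0,\dots,K\}$ and $\tau=\ell/n$. For $v\in[K]$, let $P_v$ give mass $\tau$ to $v$ and $1-\tau$ to $0$, and let $v$ be the only correct answer. The rule that returns the largest record has error $(1-\tau)^n\le e^{-\ell}$. Its outputs on $Y$ and $Y'$ differ with probability
\[
2\tau(1-\tau)^n\le2\ell e^{-\ell}/n\le e^{-\ell/2}/n .
\]

On the all-zero dataset, a private mechanism returns some $v\in[K]$ with probability at most $1/K$. By Markov's inequality, a sample from $P_v^N$ has at most $6N\tau$ nonzero records with probability at least $5/6$. On one such dataset the mechanism must return $v$ with probability at least $1/2$. Applying Definition 1 along a shortest path to the all-zero dataset gives
\[
1/2\le e^{6N\tau\epsilon}(1/K+\delta/\epsilon),
\]
as claimed.
\end{proof}

For $K\ge1/\delta$ and $\delta\le\min\{e^{-\ell},\epsilon^2/16\}$, this bound is $\Omega(n\log(1/\delta)/(\epsilon\ell))$. It matches (\ref{size}) up to a constant factor. For $\delta=0$ and $K\ge e^\ell$, it likewise matches the pure version at constant accuracy.

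The factor $\log(1/\delta)/\epsilon$ in Theorem 4 is also necessary. Take $\ell=20$, a pool of size $11n$, and $\gamma=\eta=1/6$. By Lemma 1, every $1$-tracer misses the above rule with probability at least $0.89$, so (b) fails. A mechanism as in (a) needs $\Omega(n\log(1/\delta)/\epsilon)$ records.

\subsection{Side Information}

Our attackers know records besides that of the target. Resisting attackers who know only $P$ and the target does not suffice.

Let $P$ be uniform on an unknown $k$-dimensional subspace of $\mathbb F_2^{2k}$, and let the task be to return a nonzero vector of that subspace. The rule $y_1+y_2$ uses two records and has error $2^{-k}$. Given $P$, its output is independent of each single record.

Now draw the subspace uniformly, and run an $(\epsilon,\delta)$-differentially private mechanism on $N$ records. An output $a$ outside their span is correct with probability at most $2^{-k}$. If $a$ is nonzero and inside their span, then $y_i\in a+\mathrm{span}(y_j:j\ne i)$ for some $i$. When $y_i$ is replaced by a fresh record in the input, this event has probability at most $2^{N-k}$. The mechanism therefore succeeds with probability at most
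\[
2^{-k}+N(e^\epsilon2^{N-k}+\delta).
\]
For $\epsilon\le1$, it needs $\Omega(\min\{k,1/\delta\})$ records.

\section{Conclusion}

This study showed that tracing accounts for the sample complexity of approximate differential privacy in every statistical task, up to a factor $\log(1/\delta)/\epsilon$ that is necessary in general. In the usual range of parameters, protecting all datasets costs only a constant factor more than protecting random ones. Both results come from one mechanism, which smooths selection probabilities and requires no sensitivity analysis. The following problems remain:
\begin{enumerate}
\item[i)] Implementing the mechanism efficiently for exponentially large candidate sets, and attaining the constant overhead of Theorem 5 in polynomial time;
\item[ii)] Finding explicit and efficient codes where Theorem 4 shows only that they exist;
\item[iii)] Reducing the constants, which we did not optimize, and evaluating the mechanism on genomic data.
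\end{enumerate}

\end{document}
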